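# Minimum Vulnerability and Capacitated Network Design in Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study network design with hard capacities in graphs that exclude a fixed minor. For capacitated survivable network design in undirected minor-free graphs, with any number of pairs and requirements up to $k$, we give an $O(\log^4 m\log^2 k)$-approximation in quasi-polynomial time, where $m$ is the number of edges. For fixed-charge flow in directed minor-free graphs, with any number of sources and sinks and total demand $k$, the factor is $O(\log^2 m\log k)$. For every fixed $\varepsilon>0$, we obtain the factors $O(m^\varepsilon\log^2k)$ and $O(m^\varepsilon\log k)$, respectively, in polynomial time. The algorithms are randomized. They apply to the minimum vulnerability problem, and they improve the $O(\sqrt n)$ factor for minimum shared edges in simple planar graphs to $O(n^\varepsilon)$. The main tools are a separator theorem for flows and a method for raising the connectivity of many pairs with one single-commodity flow.

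## 1 Introduction

This paper concerns network design problems in which an edge is paid for once and then offers a limited capacity. Our starting point is the following problem of Assadi et al. [3].

**Problem 1 (Minimum Vulnerability).** The input is a directed graph with edge costs $c_e\ge0$ and capacities $U_e$, two vertices $s,t$, and integers $0\le r<k$. Choose $k$ paths from $s$ to $t$, using each edge $e$ at most $U_e$ times, so that the edges used more than $r$ times have minimum total cost.

With $r=1$, unit costs and no capacity bounds, this is the *minimum shared edges* (MSE) problem [16]. It models a traveller who picks one of $k$ routes at random and must guard the edges on which she is too likely to be found. Road networks motivate the study of planar instances. They also raise a further question: how should guards be placed when they must serve many different trips? We treat two classical problems that cover these settings.

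**Problem 2 (Fixed-Charge Flow).** The input is a directed graph with edge costs $c_e\ge0$, integer capacities $u_e$, and integer supplies and demands at the vertices, each totalling $k$. Find a cheapest set of edges through which the supplies can be sent to the demands.

**Problem 3 (Capacitated Survivable Network Design).** The input is an undirected graph with edge costs $c_e\ge0$ and integer capacities $u_e$, and pairs $\{s_i,t_i\}$ with integer requirements $k_i\le k$. Find a cheapest set of edges in which the minimum $s_i$-$t_i$ cut has capacity at least $k_i$, for every $i$.

To reduce Problem 1 to Problem 2, replace each edge by a free edge of capacity $\min\{r,U_e\}$ and, if $U_e>r$, a parallel edge of cost $c_e$ and capacity $U_e-r$. The same replacement turns the undirected version with many trips into Problem 3.

**Previous Work.** MSE and single-pair fixed-charge flow cannot be approximated within $2^{\log^{1-\varepsilon}n}$ unless NP has quasi-polynomial algorithms [11, 16]. Problem 3 is as hard as Label Cover even for one pair [7]. It has an $O(\log n)$-approximation when all pairs of vertices have the same requirement [6]. For general requirements, knapsack-cover inequalities give a factor linear in the largest number of edges in a minimal cut [5].

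Assadi et al. [3] gave a $\lfloor k/(r+1)\rfloor$-approximation for Problem 1 and an $O(\sqrt n)$-approximation for MSE in sparse graphs, including planar graphs. They asked for better factors. Their other question, whether single-pair fixed-charge flow is polynomial for fixed $k$, was recently answered positively by Zhao, Tao and Xiao [18]. MSE remains NP-hard in planar graphs [12]. Without capacities, planarity is known to give polylogarithmic factors for directed Steiner trees and forests [13, 8]. We know of no published result of that kind for Problems 1–3.

**Our results.** Fix $h\ge5$, and let the input have $n$ vertices, $m$ edges, and no $K_h$ minor when directions are ignored. We prove the following for every fixed $\varepsilon>0$.

- Problem 3 has an $O(\log^4m\log^2k)$-approximation in time $m^{O(\log^2m)}$, and an $O(m^\varepsilon\log^2k)$-approximation in polynomial time (Theorem 17).
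- Problems 1 and 2 have an $O(\log^2m\log k)$-approximation in time $m^{O(\log^2m)}$, and an $O(m^\varepsilon\log k)$-approximation in polynomial time (Theorem 10).
- Without parallel edges, MSE has an $O(\log^3n)$-approximation in quasi-polynomial time and an $O(n^\varepsilon)$-approximation in polynomial time (Corollary 11).

The only minor-closed class not covered is the class of all graphs. There, the hardness of MSE excludes such polylogarithmic factors unless NP has randomized quasi-polynomial algorithms.

In Section 2, we split any acyclic flow in a minor-free graph into two balanced flows that have few new terminals and little cost in common. This is in the spirit of the cheap balanced cuts of Adamaszek and Wiese [1]. In Section 3, we search over recursive splits with a linear program, rounded as in the work of Bamas, Li and Rohwedder [4]. In Section 4, we use the resulting algorithm to serve many pairs at once.

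Throughout, instances are feasible and have no loops or isolated vertices. Hidden constants may depend on $h$, and $\log k$ means $\log(2k)$ inside $O(\cdot)$. Approximation guarantees always hold. Running times are expected, and omit a factor polynomial in the bit length of the input.

## 2 A Separator Theorem for Flows

In this section, a *flow* is any nonnegative integer function on the edges of a directed graph. Its *excess* at a vertex is outflow minus inflow, and its *terminals* are the vertices of nonzero excess. It is *acyclic* if its support has no directed cycle.

Fix an acyclic flow $g$ whose support $G=(V,E)$ is $K_h$-minor-free. Let $w$ be nonnegative edge weights, let $\mu$ be a probability measure on $E$ with $\mu(e)\le1/3$ for all $e$, and let $0<\gamma\le1/12$. A *$\gamma$-split* consists of a vertex set $X$ and flows $g_1,g_2$, with supports $E_1,E_2$ and sum $g$, such that:

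- **(S1)** every terminal of $g_1$ or $g_2$ is a terminal of $g$ or lies in $X$;
- **(S2)** $w(E_1\cap E_2)\le\gamma\,w(E)$;
- **(S3)** $\mu(E_1),\mu(E_2)\le3/4$.

We will find a split with $|X|=O(1/\gamma)$, regardless of the size of $G$.

A *separation* is a pair $(Y,Y')$ of vertex sets with $G[Y]\cup G[Y']=G$. Its order is $|Y\cap Y'|$. A *tangle* of order $\theta$ is a set of separations of order less than $\theta$ with two properties: it contains $(Y,Y')$ or $(Y',Y)$ for every such separation, and the graphs $G[Y]$ of three of its members never cover $G$. We use the structure theorem of Robertson and Seymour [17] in the form of [10, Theorem 1].

**Theorem 4 ([10, 17]).** *There are $\theta_0$ and $\kappa$, depending only on $h$, with the following property. Given a tangle of order at least $\theta_0$ in a $K_h$-minor-free graph $G$, there is a set $A$ of at most $\kappa$ vertices such that $G-A$ is an edge-disjoint union of a graph $G_0$ and subgraphs called vortices, where:*

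1. *Vortices meet each other only in $G_0$. The vertices that a vortex shares with $G_0$ form its society.*
2. *$G_0$ is embedded in a surface of Euler genus at most $\kappa$. Each vortex has a closed disc that meets $G_0$ exactly in its society, on the boundary of the disc. These discs have disjoint interiors.*
3. *Each vortex is small or large. Small vortices have at most three society vertices. There are at most $\kappa$ large vortices, and they are disjoint. A large vortex with society $v_1,\dots,v_p$, in order around its disc, has a path decomposition $X_1,\dots,X_p$ with $v_i\in X_i$ and $|X_i\cap X_{i+1}|\le\kappa$.*
4. *If $(Y,Y')$ is in the tangle and $A\subseteq Y\cap Y'$, then $Y'\setminus A$ is not contained in a vortex.*

**Pieces.** Put $\theta=\max\{\theta_0,3\kappa+5\}$. Suppose $E$ can be partitioned into two sets of measure at most $2/3$ that have fewer than $\theta$ vertices in common. Restricting $g$ to these sets gives the desired split. So assume that there is no such partition.

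Given a separation $(Y,Y')$ of order less than $\theta$, move the edges inside $Y\cap Y'$ from one side to the other, one at a time. The measure of a side never lies in $[1/3,2/3]$, and it cannot jump over this interval. Hence $G[Y]$ or $G[Y']$ has measure less than $1/3$. The separations with $\mu(G[Y])<1/3$ therefore form a tangle. Apply Theorem 4 to it, and partition $E$ into *pieces* of two kinds.

- Each bag of a large vortex gives a piece. An edge of the vortex goes to one bag containing its ends. An edge from $A$ to a non-society vertex of the vortex goes to one bag containing that vertex.
- All other pieces are called *cells*. Each small vortex, with the edges from $A$ to its non-society vertices, is a cell. Each remaining edge is a cell by itself.

The *boundary* $\partial C$ of a cell consists of its at most three vertices in $G_0$. A piece coming from a vortex is separated from the rest by $A$ and at most $2\kappa+3$ other vertices. By item 4, every piece has measure at most $2/3$.

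**The diagram.** Within a cell $C$, at each vertex outside $A\cup\partial C$, pair as many entering units of flow as possible with leaving units. This breaks the flow on $C$ into unit paths, called *strands*. A strand ends only in $A$, in $\partial C$, or at a terminal of $g$. An end in $\partial C$ is a *port*.

Join each cell to its boundary vertices and each large vortex to its society. This bipartite graph embeds in the surface. Thicken its vertices into discs and its edges into bands, and draw a graph $\Gamma$ as follows.

- On the circle bounding the disc of a cell, place one node for each port, next to the corresponding band, and one extra node called the *anchor*. The arcs of the circle are *rim edges*. Draw each strand with two ports as a *chord*. There are at most three groups of ports, so they can be ordered to make the chords disjoint.
- At a vertex $v$ of $G_0$ outside the large vortices, the bands give a cyclic order on the ports at $v$. Repeatedly choose an arriving port and a departing port that are consecutive among the unmatched ones, and join them by a *link*. These links do not cross. If $v$ is not a terminal, all its ports are matched.
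- On the circle of a large vortex, place consecutive groups of nodes $N_1,\dots,N_p$, joined by rim edges. The group $N_i$ contains an anchor for the bag $X_i$. It also contains one node for each port at $v_i$, joined to that port by a link.

The graph $\Gamma$ has maximum degree four. Its chords and links contain no cycle, since $g$ is acyclic. Give each anchor the measure of its piece.

Scale $w$ to total weight one, unless it is zero, and put $\omega=w+\mu$. Let $0<\eta\le1$. The *price* of a set $K$ of edges of $\Gamma$ is the sum of:

- $\min\{\omega(C),\eta\}$ for each cell $C$ with a rim edge in $K$;
- $\eta$ for each cell with a chord in $K$, for each vertex of $G_0$ with a link in $K$, and for each rim edge of a large vortex in $K$.

Price is monotone and subadditive, and one edge has price at most $\eta$.

**Lemma 5.** *The nodes of $\Gamma$ can be colored with two colors so that each color has measure at most $2/3$ and the edges with differently colored ends have price $O(\sqrt\eta)$.*

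*Proof.* Identify the edges of $\Gamma$ with those of its dual, whose vertices are the faces. The edges between a nonempty proper set of faces and the other faces form a nonempty subgraph of $\Gamma$ with even degrees. Such a subgraph contains a cycle, and hence a rim edge. Thus the rim edges alone connect the dual.

Choose a maximal family of dual paths that use only rim edges of cells and have price in $[\eta,2\eta)$, such that no two share a face or cross the rim of the same cell. The family has at most $2/\eta$ paths. Build a rooted spanning forest of the dual in three steps.

1. Take the chosen paths, each rooted at one end. Take the face inside each large vortex as another root. If there is no root so far, choose any face as a root.
2. If a chosen path crosses the rim of a cell, it visits a face inside that cell. Attach the remaining faces inside the cell through its chords.
3. Attach all other faces through rim edges.

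Consider the path from a face added in step 3 to the first face of an earlier step. Apart from its last edge, it avoids the chosen paths, the rims they cross, and the rims of large vortices. By maximality, this part has price less than $\eta$. Hence every path to a root has price at most $5\eta$.

Let $\Gamma'$ be $\Gamma$ without the edges of the forest. It has $O(1/\eta)$ faces, at most one for each root. By Euler's formula, its cycle space has dimension $O(1/\eta)$. Deleting nodes of degree at most one and suppressing nodes of degree two therefore leaves $O(1/\eta)$ nodes. A graph of bounded genus on $N$ nodes has treewidth $O(\sqrt N)$ [2], so $\Gamma'$ has treewidth $O(1/\sqrt\eta)$.

Take a balanced node separator of this size, and let $S$ be the set of its incident edges in $\Gamma'$. Then $|S|=O(1/\sqrt\eta)$, and each component of $\Gamma'-S$ has measure at most $2/3$. Group the components into two colors, each of measure at most $2/3$.

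Let $K'$ consist of $S$ and the paths to the roots from all faces incident with $S$. Its price is at most $11\eta|S|=O(\sqrt\eta)$. It remains to show that the ends of an edge $e\notin K'$ have the same color. This is clear if $e$ is in $\Gamma'$. Otherwise, consider the faces in the subtree below $e$. None is incident with $S$. The edges between them and the other faces form a subgraph with even degrees, which consists of $e$ and edges of $\Gamma'-S$. Thus $e$ lies on a cycle whose other edges belong to $\Gamma'-S$. □

**Theorem 6.** *Every acyclic flow with $K_h$-minor-free support has, for $w,\mu,\gamma$ as above, a $\gamma$-split with $|X|=O(1/\gamma)$.*

*Proof.* Choose $\eta=\Theta(\gamma^2)$ so that the set $K$ of edges with differently colored ends in Lemma 5 has price at most $\gamma$. Call a cell $C$ *sealed* if it has a chord in $K$, or if it has a rim edge in $K$ and $\omega(C)\ge\eta$. Let $X$ contain:

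- the set $A$, the boundaries of sealed cells, and all vertices with a link in $K$;
- the vertex $v_i$ and the sets $X_i\cap X_{i\pm1}$, whenever a rim edge in $K$ touches the group $N_i$ of a large vortex.

Apart from $A$, each addition has $O(1)$ vertices and is charged to an item of price $\eta$. Thus $|X|=O(\gamma/\eta)=O(1/\gamma)$.

Give all flow in a bag piece or a sealed cell the color of its anchor. In any other cell, give each strand the color of its ports, or that of the anchor if it has no port. The two colors define $g_1$ and $g_2$. Flow can differ in color from its anchor only in an unsealed cell with a rim edge in $K$. These cells have total $\omega$-weight at most $\gamma$, which proves (S2) and (S3).

For (S1), let $v\notin X$ be a nonterminal of $g$. There are three cases.

- If $v$ lies in a cell but not in $G_0$, its flow consists of strands passing through it, each of one color.
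- If $v$ lies in $G_0$ outside the large vortices, it is on no sealed cell. Its ports are perfectly matched by links whose ends have equal colors.
- If $v$ lies in a large vortex, the bags containing it form an interval. Since $v\notin X$, their anchors all have the same color. If $v=v_i$, all strands ending at $v$ have this color as well.

In each case, both colors are conserved at $v$. □

## 3 A Bicriteria Algorithm

In this section, we find a cheap set of edges that carries a good fraction of a required flow. The input network may be arbitrary; only the solution we compare against must be minor-free. Section 4 needs this extra freedom. The *cost* of a flow is the cost of its support.

**Lemma 7.** *Let $g$ be an acyclic integer $s$-$t$ flow of cost $B$, with a $K_h$-minor-free support of at most $M$ edges. For $0<\gamma\le1/12$, there is a complete binary tree of flows, with root $g$ and depth $d_0=O(\log M)$, in which each inner node is the sum of its children. Each node has $O(1/\gamma)$ terminals, each leaf uses at most one edge, and the leaves have total cost at most $(1+\gamma)^{d_0}B$.*

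*Proof.* Let $x=O(1/\gamma)$, with $x\ge1$, bound $|X|$ in Theorem 6. We split recursively with $w=c$, keeping at most $8x$ terminals. A flow on at most two edges is split into its edges.

Consider a larger flow with $p$ terminals. If $p\le7x$, take $\mu$ uniform on its support. Each child has at most $8x$ terminals and at most three quarters of the edges.

If $p>7x$, attach a free pendant edge to each terminal, carrying its excess. Take $\mu$ uniform on these edges, split, and remove them again. A terminal of a child lies in $X$ or has its pendant edge in that child. So each child has at most $3p/4+x\le7x$ terminals.

Two steps of the second kind never follow each other, so the depth is $O(\log M)$. By (S2), each level multiplies the total cost by at most $1+\gamma$. Complete the tree with splits $f=f+0$. □

Consider a network with $M$ vertices and edges in total, positive integer capacities at most $2M$, and required flow value $M$. Let $\ell\ge1$, and pad the depth to $d=q\ell$, where $q=\lceil d_0/\ell\rceil$. A *label* is an integer vector on the vertices with at most $8x$ nonzero entries, each of absolute value at most $M$. There are $M^{O(1/\gamma)}$ labels. In Lemma 7, the excess vector of each node is a label.

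The *state* of a node is a triple $(j,\sigma,b)$. Here $j$ is its depth, $b$ is its label, and $\sigma$ lists the labels of its proper ancestors at depths divisible by $\ell$. A state $p=(j,\sigma,b)$ is a *checkpoint* if $\ell$ divides $j$. A state is *below* this checkpoint if it equals $p$ or its list starts with $(\sigma,b)$.

For $j<d$, a *rule* for $p$ is an ordered pair of labels with sum $b$; it determines the states of two children. For $j=d$, a rule is a pair $(e,a)$, with $1\le a\le u_e$, such that $a$ units on $e$ have excess vector $b$. If $j=d$ and $b=0$, the rule is to use no edge. Let $n(p,\rho,p')$ count the children of state $p'$ produced by rule $\rho$ at $p$. The only state of depth zero is the root $p_0$, labelled by the excess vector of an $s$-$t$ flow of value $M$. Writing $y_p=\sum_\rho z_{p,\rho}$, consider:

$$
\begin{aligned}
\min\quad&\sum_{p}\sum_{(e,a)}c_e\,z_{p,(e,a)}&&\qquad\text{(LP)}\\
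\text{s.t.}\quad&y_{p_0}=1,\qquad z\ge0\\
&y_{p'}=\sum_{p,\rho}n(p,\rho,p')\,z_{p,\rho}&&\forall\,p'\ne p_0\\
&\sum_{p'\text{ below }p}\ \sum_a a\,z_{p',(e,a)}\le u_e\,y_p&&\forall\text{ checkpoints }p,\ \forall\,e.
\end{aligned}
$$

This program has size $M^{O(q/\gamma)}$. If $g$ respects the capacities, counting the nodes of its tree by state and rule gives a feasible solution of value at most $(1+\gamma)^{d_0}B$.

We round from the root downwards. Each node of state $p$ independently chooses rule $\rho$ with probability $z_{p,\rho}/y_p$. The leaves then add up to an $s$-$t$ flow $f$ of value $M$. The next lemma adapts the rounding of [4]; we include a proof.

**Lemma 8.** *Put $W=2^\ell$. With probability at least $1/4$, the flow $f$ costs at most twice the LP value and satisfies $f(e)\le(q+2)W\ln(8M)\,u_e$ for all $e$.*

*Proof.* The expected number of nodes of state $p$ is $y_p$. So the expected cost is at most the LP value.

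Fix $e$. For a node whose state $p$ is a checkpoint, let $L_p$ be the flow that the leaves of its subtree place on $e$, divided by $u_e$. The nodes with states below $p$ are exactly those in subtrees rooted at nodes of state $p$. Hence the last constraint gives $x_p:=\mathbb E L_p\le1$.

Put $\lambda=1/((q+2)W)$. We claim that a checkpoint at depth $(q-i)\ell$ satisfies

$$\mathbb E\exp(\lambda L_p)\le1+\frac{x_p}{(q+1-i)W}.$$

For $i=0$, this follows from $L_p\le1$, convexity, and $\exp(a)-1\le a/(1-a)$ for $0\le a<1$. To pass from $i$ to $i+1$, condition on the states of the $W$ descendants at the next checkpoint depth. The sum $Y$ of their values $x_{p'}$ lies in $[0,W]$ and has mean $x_p$. With $j=q+1-i\ge2$, independence bounds the conditional expectation by

$$\exp\Big(\frac{Y}{jW}\Big)\le1+\frac YW\big(\exp(1/j)-1\big)\le1+\frac{Y}{(j-1)W}.$$

This proves the claim. At the root, the bound is at most $2$, so edge $e$ fails with probability at most $1/(4M)$. A union bound over the edges and Markov's inequality for the cost complete the proof. □

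**Algorithm 1** BICRITERIA

```
1: replace each capacity u by floor(2M min{u,k} / k)
2: delete the edges of capacity zero
3: solve (LP); if it is infeasible, report failure
4: repeat the rounding until the event of Lemma 8 occurs
5: return the support of f
```

**Theorem 9.** *Consider any directed network with $M$ vertices and edges in total, and a rational value $k>0$. Algorithm 1 either reports failure or returns edges that carry an $s$-$t$ flow of value $k/\beta$. If some $K_h$-minor-free edge set of cost $B$ carries value $k$, it does not fail, and its output costs at most $\alpha B$. The parameters can be chosen so that either*

- *$\alpha=O(1)$ and $\beta=O(\log^2M)$, in time $M^{O(\log^2M)}$; or*
- *$\alpha,\beta=O(M^\varepsilon)$, in time $M^{O(1/\varepsilon^2)}$, for any fixed $0<\varepsilon<1$.*

*Proof.* After line 1, every $s$-$t$ cut of the promised edge set has capacity at least $2M-M$. So this set carries an acyclic integer flow of value $M$, and Lemma 7 applies. Undoing the scaling in Lemma 8 gives $\alpha=2(1+\gamma)^{d_0}$ and $\beta=2(q+2)2^\ell\ln(8M)$.

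For the first choice, take $\gamma=\Theta(1/\log M)$ and $\ell=1$. For the second, take $\gamma$ a small constant multiple of $\varepsilon$ and $\ell=\lceil(\varepsilon/2)\log_2M\rceil$. □

**Theorem 10.** *On $K_h$-minor-free directed graphs, Problems 1 and 2 have an $O(\log^2m\log k)$-approximation in time $m^{O(\log^2m)}$. For every fixed $\varepsilon>0$, they have an $O(m^\varepsilon\log k)$-approximation in polynomial time.*

*Proof.* Attach a new source to the supplies and a new sink to the demands by free edges. The resulting graph is $K_{h+2}$-minor-free. Maintain a set $F$ of bought edges, initially the new ones, and a maximum flow $f$ in $F$, of value $k-D$.

Form the residual network of $f$. Residual edges coming from $F$ are free, and the other edges keep their costs. Subtracting $f$ from an optimal flow shows that edges of total cost at most OPT carry value $D$ in this network. By Theorem 9, we can reduce $D$ by at least $D/\beta$ at cost $\alpha\,\mathrm{OPT}$. After $O(\beta\log k)$ repetitions, the integer $D$ is zero. □

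**Corollary 11.** *On $K_h$-minor-free directed graphs without parallel edges, MSE has an $O(\log^3n)$-approximation in quasi-polynomial time. For every fixed $\varepsilon>0$, it has an $O(n^\varepsilon)$-approximation in polynomial time.*

*Proof.* Here $m=O(n)$. If $k>m$, every $s$-$t$ cut contains a shared edge, so a shortest path is optimal. Otherwise apply Theorem 10. □

## 4 An Algorithm for Many Pairs

We now turn to Problem 3. Let $F^*$ be an optimal solution, and let $F$ be the set of edges bought so far. For $S\subseteq V$, let $\mathrm{cap}(S)$ be the capacity of the edges of $F$ with exactly one end in $S$. Let $\mathrm{req}(S)$ be the largest requirement of a pair separated by $S$, or zero if there is none. The *deficiency* of $S$ is

$$\mathrm{def}(S)=\mathrm{req}(S)-\mathrm{cap}(S).$$

We call $S$ *violated* if its deficiency is positive. A *witness* of a violated set $S$ is the end in $S$ of a separated pair with requirement $\mathrm{req}(S)$. A *transversal* is a vertex set that meets every violated set. It remains a transversal as $F$ grows.

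We use the two standard inequalities

$$\mathrm{cap}(A)+\mathrm{cap}(B)\ \ge\ \mathrm{cap}(A\cap B)+\mathrm{cap}(A\cup B),\tag{1}$$

$$\mathrm{cap}(A)+\mathrm{cap}(B)\ \ge\ \mathrm{cap}(A\setminus B)+\mathrm{cap}(B\setminus A).\tag{2}$$

A *Gomory–Hu tree* [14] is a tree on $V$ in which deleting any edge leaves the two sides of a minimum cut between its ends. It can be computed in polynomial time.

**Lemma 12.** *Let $\mathcal G$ be a Gomory–Hu tree of $F$. If $S'$ is a component of $\mathcal G[S]$, then $\mathrm{cap}(S')\le\mathrm{cap}(S)$.*

*Proof.* Take a tree edge $vv'$ with $v\in S'$ and $v'\notin S$, and let $C$ be its side containing $v$. Since $S\cup C$ separates $v$ from $v'$, inequality (1) gives $\mathrm{cap}(S\cap C)\le\mathrm{cap}(S)$. Repeating this for all such edges reduces $S$ to $S'$. □

**Lemma 13.** *In polynomial time, one can find a transversal whose size is at most the maximum number of disjoint violated sets.*

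*Proof.* Root $\mathcal G$ and start with $T=V$. Visit the vertices with children before parents, and delete a vertex if the rest of $T$ is still a transversal. This is tested by contracting the remaining vertices of $T$ and checking each pair.If $v$ is kept, some violated set meets the current $T$ only in $v$. By Lemma 12, the component of its witness in $\mathcal G$ is a violated subtree $S_v$, which must contain $v$. It does not contain the parent of $v$, so $v$ is its top vertex. If two subtrees intersect, one contains the top of the other. Hence the sets $S_v$ are disjoint. □

Algorithm 2 repeatedly shrinks the transversal $T$, much as Klein and Ravi [15] shrink a collection of components. It also keeps an exceptional set $P$. For $t\in T\setminus P$, a *$t$-set* is a set $S$ with $S\cap(T\cup P)=\{t\}$. Let $D_t$ be the current maximum deficiency of a $t$-set. It can be computed by minimum cuts after contracting $(T\cup P)\setminus\{t\}$.

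**Algorithm 2** MANY-PAIRS

```
 1: F ← ∅,  L ← 2(floor(log₂ k) + 1)
 2: while some set is violated do
 3:     T ← the transversal of Lemma 13,  P ← ∅
 4:     for D = k, k/2, k/4, ... while D ≥ 1 do
 5:         compute a Gomory–Hu tree of F
 6:         add at most |T|/L vertices to P, so that each component
                of the tree minus P has fewer than L vertices of T
 7:         split T \ P into L classes, each with at most one vertex
                in each such component
 8:         for each class do
 9:             while I = {t in the class : D_t > D/2} is nonempty do
10:                 add to F the edges given by Lemma 16
11: return F
```

Line 6 is done bottom-up. Whenever the remaining subtree of a vertex contains at least $L$ vertices of $T$, put that vertex in $P$ and discard the subtree. Call one iteration of line 4 a *phase*. At the start of a phase, $D_t\le D$ for all $t\in T\setminus P$.

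**Lemma 14.** *At any time in a phase, let $t\ne t'$ be in the same class, with $D_t,D_{t'}>D/2$. Let $A$ be inclusion-minimal among the $t$-sets of maximum deficiency, and choose $B$ likewise for $t'$. Then $A\cap B=\emptyset$.*

*Proof.* Use the subscript $0$ for values at the start of the phase. Both sets have $\mathrm{def}_0>D/2$. Choose a witness of each, and let $A'$ and $B'$ be the components of these witnesses in the phase's tree restricted to $A$ and $B$. By Lemma 12, both were violated, so $t\in A'$ and $t'\in B'$.

Suppose the witness of $A$ lies in $B$. Then $A'\cap B$ separates its pair and avoids $T$, so $\mathrm{cap}_0(A'\cap B)\ge\mathrm{req}(A)$. By (1) and Lemma 12,

$$\mathrm{cap}_0(A'\cup B)\le\mathrm{cap}_0(B)-\mathrm{def}_0(A).$$

The set $A'\cup B$ avoids $P$, while $t$ and $t'$ lie in different components of the tree minus $P$. So $B'$ is also a component of the tree restricted to $A'\cup B$. Lemma 12 now gives

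$$\mathrm{def}_0(B')\ge\mathrm{def}_0(B)+\mathrm{def}_0(A)>D.$$

This is impossible for a $t'$-set.

By symmetry, neither set contains the other's witness. Thus $A\setminus B$ is a $t$-set with requirement at least $\mathrm{req}(A)$, and similarly for $B\setminus A$. By (2), both have maximum deficiency. Minimality gives $A\cap B=\emptyset$. □

A single vertex $t$ may have many different pairs across its $t$-sets. The next lemma gives one residual network that serves all of them.

Contract $(T\cup P)\setminus\{t\}$ to a vertex $z$. Since $T$ is a transversal, every violated set of the contracted graph separates $t$ from $z$. The $t$-sets are the sets containing $t$ but not $z$.

**Lemma 15.** *Let $0<\delta\le D_t/4$. In polynomial time, one can assign nonnegative capacities to both directions of each edge of $F$ with the following properties. If $\mathrm{res}_t(S)$ is the assigned capacity leaving a $t$-set $S$, then*

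1. *$\mathrm{def}(S)>D_t/2$ implies $\mathrm{res}_t(S)\le D_t-\mathrm{def}(S)$;*
2. *$\mathrm{res}_t(S)<\delta$ implies $\mathrm{def}(S)\ge\delta$.*

*Proof.* Work in the contracted graph. Temporarily add an edge $tz$ of capacity $D_t/2$, and compute a Gomory–Hu tree. Below, $\mathrm{cap}$ does not count the added edge.

Let $t=v_0,\dots,v_p=z$ be the tree path. Its edge $v_{j-1}v_j$ defines a side $C_j$ containing $t$, and these sides are nested. Put $\lambda_j=\mathrm{cap}(C_j)$. The *projection* of a vertex is the nearest vertex of the path in the tree. We use two facts.

**(F1)** A set separating $v_{j-1}$ from $v_j$ has capacity at least $\lambda_j$. If it contains neither $t$ nor $z$, it has capacity at least $\lambda_j+D_t/2$. This follows from the definition of the tree.

**(F2)** If a pair has requirement greater than $\mathrm{cap}(S)+D_t/2$, then $S$ separates the pair exactly when it separates the two projections. To see this, take a tree edge between the ends of the pair that is not on the $t$-$z$ path. Its cut separates the pair but not $t$ from $z$, so its capacity is at least the requirement. Hence $S$ cannot separate the ends of this tree edge.

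Define
$$\rho_j=\max\{\lambda_j,\ \mathrm{req}(C_j)-D_t+\delta\}\in[\lambda_j,\lambda_j+\delta].$$
Let $b$ be the excess vector of sending $\rho_j$ units from $v_{j-1}$ to $v_j$, for all $j$. Call $j$ an *exit* of $S$ if $v_{j-1}\in S$ and $v_j\notin S$, and an *entry* in the opposite case. Then $b(S)$ is the sum of $\rho_j$ over the exits minus its sum over the entries.

*Claim A: if $S$ has an entry, then $b(S)\le\mathrm{cap}(S)$.*

The cuts $C_j$ of the entries divide the vertices into blocks, with $t$ and $z$ in different blocks. Split each block into its parts inside and outside $S$. The capacities of all these parts sum to at most
$$2\,\mathrm{cap}(S)+2\sum_{j\text{ entry}}\lambda_j.$$
A block contains at most one exit $j$. In that case both of its parts separate $v_{j-1}$ from $v_j$, and one of them contains neither $t$ nor $z$. By (F1), they contribute at least $2\lambda_j+D_t/2\ge2\rho_j$. Since $\lambda_j\le\rho_j$ for the entries, the claim follows.

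*Claim B: a $t$-set $S$ with $\mathrm{def}(S)>D_t/2$ has no entry, and $b(S)\ge\mathrm{req}(S)-D_t+\delta$.*

Fix a separated pair with requirement $\mathrm{req}(S)$, and suppose $j$ is an entry. The sets $C_j\setminus S$ and $S\setminus C_j$ separate $v_{j-1}$ from $v_j$ and contain neither $t$ nor $z$.

If $C_j$ separates the pair, then $\lambda_j\ge\mathrm{req}(S)-D_t$, and by (F1) their capacities sum to at least $2\lambda_j+D_t\ge\lambda_j+\mathrm{req}(S)$. Otherwise one of the two sets separates the pair. It is not violated, so the sum is again at least $\lambda_j+\mathrm{req}(S)$. By (2), $\mathrm{cap}(S)\ge\mathrm{req}(S)$, a contradiction.

So $S$ has one exit $j$ and no entry. By (F2), $C_j$ separates the pair, and the claim follows from $b(S)=\rho_j$.

A set with no entry either has $b(S)=0$, or is a $t$-set with $b(S)=\rho_j\le\mathrm{cap}(S)+\delta$. Together with Claim A, this is the cut condition for routing $b$ in $F$ plus one directed edge from $t$ to $z$ of capacity $\delta$. Apply Claim B to a set of deficiency $D_t$. It shows that this directed edge is saturated in every such routing.

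Compute a routing and assign its residual capacities to the edges of $F$. For each $t$-set,
$$\mathrm{res}_t(S)=\mathrm{cap}(S)-b(S)+\delta.$$
Property 1 is now Claim B.

For property 2, we have $b(S)>\mathrm{cap}(S)$. So $S$ has no entry, and its exit $j$ satisfies $\rho_j>\mathrm{cap}(S)\ge\lambda_j$. It follows that $\mathrm{req}(C_j)>\mathrm{cap}(S)+D_t/2$. By (F2), $S$ separates a pair attaining $\mathrm{req}(C_j)$. Hence $\mathrm{def}(S)>D_t/2\ge\delta$. □

Serving the vertices of $I$ one by one could cost $|I|\cdot\mathrm{OPT}$. We avoid this by stopping their flows where they meet. Truncating intersecting paths is also the idea behind the prefix decomposition of Chuzhoy and Khanna [9].

Let $\alpha,\beta$ be the parameters of Theorem 9 for $K_{h+2}$ and networks of size polynomial in $m$. Let $\Phi=\sum_{t\in I}D_t$, where $I$ is the current set in line 9.

**Lemma 16.** *With $O(n)$ calls to Algorithm 1, one can find edges of cost at most $2\alpha\,\mathrm{OPT}$ whose addition decreases $\Phi$ by at least $\Phi/(32\beta)$.*

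*Proof.* Put $\delta=D/8$. For $t\in I$, let $G_t$ be the contracted graph of Lemma 15, with every edge replaced by two opposite arcs and with the arcs leaving $z$ deleted. Arcs from $F$ are free and have the capacities of that lemma. Other arcs keep their original costs and capacities.

The edges of $F^*\setminus F$ have capacity at least $\mathrm{def}(S)$ across each set $S$. By property 2, $G_t$ therefore has an acyclic, possibly fractional, $t$-$z$ flow $g_t$ of value $\delta$ that uses only edges of $F\cup F^*$.

*Stopping the flows.* At each vertex $v$ with positive outflow in $g_t$, multiply all outgoing amounts by a number $y_t(v)\in[0,1]$. Let $a_t(v)$ be the resulting inflow at $v$, with $a_t(t)=\delta$. Put $a_t(v)=0$ if $v$ is contracted in $G_t$, and let $a(v)=\sum_{t\in I}a_t(v)$. We want the new outflow of $t$ at $v$ to be

$$\max\{0,\ 2a_t(v)-a(v)\}.$$

This quantity is continuous in $y$ and is at most the original outflow. Brouwer's fixed-point theorem thus gives a suitable $y$.

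At most one $t$ now has positive outflow at $v$. Call it the *owner* of $v$, and write $o(v)=t$; if there is none, write $o(v)=*$. Note that $o(t)=t$.

Of the flow that stops at $v$, no $t$ supplies more than half, and an owner supplies exactly half. Lay the stopped amounts around a circle and match antipodal points. This pairs flow from different vertices of $I$, and every pair involves the owner if there is one.

The truncated flows therefore decompose into weighted *routes* of total weight at least $\delta|I|/2$. A route is either one path that reaches $z$, or two paths from different vertices of $I$ that end at the same vertex.

Give the vertices of $I$ distinct binary strings of length $\lceil\log_2|I|\rceil$. The parity functions on these strings define at most $2|I|$ partitions $I=I^+\cup I^-$. Each pair is split by half of them. Hence, for some partition, the single-path routes and the routes joining $I^+$ to $I^-$ have total weight at least $\delta|I|/4$.

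*The network.* For each partition, construct a network with source $s$, sink $s'$, and nodes $(i,v)$ for $i\in I\cup\{*\}$ and $v\in V$. For $t\in I^+$, add an arc from $s$ to $(t,t)$, free and of capacity $\delta$. For each arc $e=(u,v)$ of $G_t$, also add:

- a node $(t,e)$ and an arc from $(t,u)$ to $(t,e)$, with the cost and capacity of $e$;
- if $v\ne z$, free arcs of infinite capacity from $(t,e)$ to $(i,v)$, for all $i\in\{t,*\}\cup I^-$;
- if $v=z$, one such arc from $(t,e)$ to $s'$.

For $t\in I^-$, do the same with all arcs reversed, with $s$ and $s'$ exchanged, and with $I^+$ in place of $I^-$. The algorithm can build these networks without knowing the flows $g_t$.

For the good partition, map each vertex $v$ to $(o(v),v)$, and traverse the paths from $I^-$ backwards. The retained routes become an $s$-$s'$ flow of value at least $\delta|I|/4$. Each edge of $G$ is used by at most two arcs, one for the owner of each end. So this flow costs at most $2\,\mathrm{OPT}$.

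After deleting $s$ and $s'$, its support is a subgraph of the graph obtained from $G$ by doubling and subdividing edges. The support is therefore $K_{h+2}$-minor-free.

Run Algorithm 1 with value $\delta|I|/4$ on every partition, and keep the cheapest output. It costs at most $2\alpha\,\mathrm{OPT}$ and carries value $\delta|I|/(4\beta)$. Buy the corresponding edges of $G$.

*Progress.* Let $D'_t$ be the new value of $D_t$. If $t\in I$ and $D'_t>D/2$, let $S_t$ be an inclusion-minimal $t$-set of new deficiency $D'_t$. Otherwise put $S_t=\emptyset$. These sets are disjoint by Lemma 14. Consider the cut of the chosen network whose source side consists of $s$ and:

- for $t\in I^+$, the nodes $(t,v)$, $(*,v)$ and $(t,(u,v))$ with $v\in S_t$;
- for $t\in I^-$, the nodes $(t,v)$ and $(t,(u,v))$ with $v\notin S_t$.

By disjointness, no infinite arc leaves this side. If $S_t=\emptyset$, the arcs belonging to $t$ contribute $\delta$ to the cut. In this case $t$ leaves $I$, which lowers $\Phi$ by $D_t>\delta$.

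If $S_t\ne\emptyset$, the contributing arcs are those corresponding to arcs of $G_t$ that leave $S_t$. The returned ones have capacity at most $\mathrm{res}_t(S_t)$ plus the newly bought capacity across $S_t$. The old deficiency of $S_t$ exceeds $D/2\ge D_t/2$, so property 1 bounds this sum by $D_t-D'_t$.

Thus $\Phi$ drops by at least the capacity of the returned arcs in this cut. That capacity is at least $\delta|I|/(4\beta)\ge\Phi/(32\beta)$. □

**Theorem 17.** *On $K_h$-minor-free undirected graphs, Problem 3 has an $O(\log^4m\log^2k)$-approximation in time $m^{O(\log^2m)}$. For every fixed $\varepsilon>0$, it has an $O(m^\varepsilon\log^2k)$-approximation in polynomial time.*

*Proof.* While $I$ is nonempty, $D/2<\Phi\le nD$. By Lemma 16, each class takes $O(\beta\log n)$ iterations of line 10.

There are $L/2$ phases for each $T$. After them, $|P|\le|T|/2$, and no $t$-set is violated, because deficiencies are integers. Every violated set now contains either a vertex of $P$ or at least two vertices of $T$, and it always contains at least one vertex of $T$.

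Consider a disjoint family of violated sets, of which $p$ meet $P$ and $p'$ do not. Then $p\le|T|/2$ and $p+2p'\le|T|$, so $p+p'\le3|T|/4$. By Lemma 13, the next transversal has size at most $3|T|/4$. The outer loop therefore runs $O(\log n)$ times, and it ends with a feasible solution.

Each of its iterations has $O(\log k)$ phases, each with $O(\log k)$ classes. The total cost is
$$O(\alpha\beta\log^2n\log^2k)\cdot\mathrm{OPT}.$$
The two parameter choices in Theorem 9, the second with a suitably smaller $\varepsilon$, give the stated bounds. □

## 5 Conclusion

Excluding a minor removes the Label Cover barrier for directed fixed-charge flow and for undirected capacitated survivable network design. For polynomially bounded requirements, both problems have polylogarithmic approximations in quasi-polynomial time and $m^\varepsilon$-approximations in polynomial time. The structure theorem is used only in the analysis; the algorithms never compute a decomposition.

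We do not obtain a polylogarithmic factor in polynomial time, and we do not know whether the dependence on $\log k$ is necessary. We also leave open the directed version of Problem 3, and whether planar MSE has a constant-factor approximation.

## References

1. A. Adamaszek and A. Wiese. Approximation schemes for maximum weight independent set of rectangles. In *Proc. FOCS*, 2013.
2. N. Alon, P. Seymour, and R. Thomas. A separator theorem for nonplanar graphs. *J. Amer. Math. Soc.*, 3, 1990.
3. S. Assadi, E. Emamjomeh-Zadeh, A. Norouzi-Fard, S. Yazdanbod, and H. Zarrabi-Zadeh. The minimum vulnerability problem. In *Proc. ISAAC*, 2012.
4. É. Bamas, S. Li, and L. Rohwedder. Randomized rounding over dynamic programs. arXiv:2511.03490, 2025.
5. R. D. Carr, L. K. Fleischer, V. J. Leung, and C. A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In *Proc. SODA*, 2000.
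6. D. Chakrabarty, C. Chekuri, S. Khanna, and N. Korula. Approximability of capacitated network design. *Algorithmica*, 72, 2015.
7. D. Chakrabarty, R. Krishnaswamy, S. Li, and S. Narayanan. Capacitated network design on undirected graphs. In *Proc. APPROX*, 2013.
8. C. Chekuri and R. Jain. A polylogarithmic approximation for directed Steiner forest in planar digraphs. In *Proc. SODA*, 2025.
9. J. Chuzhoy and S. Khanna. Algorithms for single-source vertex connectivity. In *Proc. FOCS*, 2008.
10. R. Diestel, K. Kawarabayashi, T. Müller, and P. Wollan. On the excluded minor structure theorem for graphs of large treewidth. *J. Combin. Theory Ser. B*, 102, 2012. arXiv:0910.0946.
11. G. Even, G. Kortsarz, and W. Slany. On network design problems: fixed cost flows and the covering Steiner problem. *ACM Trans. Algorithms*, 1, 2005.
12. T. Fluschnik and M. Sorge. The minimum shared edges problem on planar graphs. arXiv:1602.01385, 2016.
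13. Z. Friggstad and R. Mousavi. An $O(\log k)$-approximation for directed Steiner tree in planar graphs. In *Proc. ICALP*, 2023.
14. R. E. Gomory and T. C. Hu. Multi-terminal network flows. *J. SIAM*, 9, 1961.
15. P. Klein and R. Ravi. A nearly best-possible approximation algorithm for node-weighted Steiner trees. *J. Algorithms*, 19, 1995.
16. M. T. Omran, J.-R. Sack, and H. Zarrabi-Zadeh. Finding paths with minimum shared edges. *J. Comb. Optim.*, 26, 2013.
17. N. Robertson and P. D. Seymour. Graph minors. XVI. Excluding a non-planar graph. *J. Combin. Theory Ser. B*, 89, 2003.
18. J. Zhao, B. Tao, and M. Xiao. Exact algorithms for capacitated $(p,q)$-flexible $s$-$t$ connectivity with nonlinear costs and multiple budgets. arXiv:2612.36151, 2026.
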